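# Sharp dimension thresholds for the maximal partial correlation test with non-Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal absolute partial correlation between a response and the inactive covariates is used to decide when sequential variable selection should stop. For independent Gaussian covariates, its null law is known for every ratio of dimension $p$ to sample size $n$. We keep the Gaussian noise of the linear model and ask for which $p$ this law survives when the covariates are not Gaussian. The test never exceeds its nominal level. Under a fourth moment condition, it is asymptotically exact if and only if a one-dimensional Hellinger distance is $o(n^{-1/2})$. For light tails the condition is $\ln p=o(n^{1-1/m})$, where $m\ge3$ is the order of the first nonzero higher cumulant. For Student covariates with $2<\nu<8$ degrees of freedom it is $\ln p=o(n^{1-2/\nu}\ln n)$. For tails of index below two it is $p\le n^{1+o(1)}$. We obtain the limiting size at each of these thresholds and show that the size eventually vanishes as $p$ grows.

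**Keywords:** Heavy tails; Hellinger distance; High-dimensional testing; Maximal absolute correlation; Spurious correlation.

## 1. Introduction

When covariates greatly outnumber observations, some of them are strongly correlated with the response by chance. A selection procedure therefore needs a benchmark for spurious correlation. Such benchmarks are usually derived for Gaussian covariates, although the covariates met in practice may be genotypes, counts or heavy-tailed measurements.

Zhang [19] found the limit law of the maximal absolute correlation for independent Gaussian covariates, as $p\to\infty$ uniformly in $n$. He also gave an upper bound for the maximum that holds for arbitrary covariates when the response is Gaussian. Gong, Zhang and Liu [9] extended the limit law to partial correlations and turned it into a stopping rule. A principal attraction of their rule is that it places no upper limit on $p$. Their evidence for non-Gaussian covariates is numerical.

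Existing theory for non-Gaussian data covers much smaller dimensions. Fan et al. [7] proved a Gaussian approximation for sub-Gaussian covariates and noise when $\ln p=o(n^{1/7})$. Drawing on the coherence results of Shao and Zhou [18], they suggested that the exponent cannot exceed $1/3$ in their setting and that polynomial moments would not suffice. Hero and Rajaratnam [10] studied correlation screening with $n$ fixed.

There is related work in probability. Ben Arous et al. [2] projected $p$ random sign vectors on a Gaussian vector and showed that Poisson statistics break down at $\ln p\asymp\sqrt n$. Their projections are not normalized by the length of the Gaussian vector. Klartag and Sodin [12] showed that a random direction improves the central limit theorem. Large deviations along random directions were studied in [8, 15].

In this paper, we ask how large $p$ can be before the test of [9] notices that its covariates are not Gaussian. We assume Gaussian noise, as in the model of [9], and independent inactive covariates with a common law. The answer has three main features.

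(i) The conditions are necessary and sufficient, and the limiting size is explicit at the threshold.

(ii) The range of validity is far wider than $\ln p=o(n^{1/3})$. It is $o(n^{2/3})$ for light-tailed skewed covariates and at least $o(n^{3/4})$ for light-tailed symmetric ones.

(iii) Exponential moments are unnecessary. Any regularly varying tail of index greater than two allows $\ln p$ to be a power of $n$.

Section 2.1 introduces the test. Section 2.2 gives the general criterion, Section 2.3 the explicit thresholds, and Section 2.4 the results for infinite variance. Examples follow in Section 3 and a discussion in Section 4. The proofs are in the Appendix.

## 2. Global test with non-Gaussian covariates

### 2.1. Global null and the effective number of covariates

Consider the linear model $\mathbf y=\sum_{j=1}^p\beta_j\mathbf x_j+\boldsymbol\varepsilon$ with $\boldsymbol\varepsilon\sim\mathcal N(0,\sigma^2I_n)$. The test is scale invariant, so we take $\sigma=1$. Let $\mathcal M$ be a non-random set of $s\le n-3$ indices, and put $N=p-s\ge1$. Throughout, we work under the null hypothesis that $\beta_j=0$ for all $j\notin\mathcal M$.

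Let $P$ be the projection on the span of the active columns and the intercept, assumed to have rank $s+1$. Put $\Pi=I-P$ and $d=n-s-1$. The active columns are arbitrary and are treated as fixed.

The entries of the $N$ inactive columns are iid with law $F$ and independent of $\boldsymbol\varepsilon$. Each column may be shifted and rescaled without changing the test. We write $X$ for a variable with law $F$, $\mathbf x$ for a generic inactive column, and $Z$ for an independent $\mathcal N(0,1)$ variable.

The test statistic of [9] is
$$
R=\max_{j\notin\mathcal M}|c(\mathbf x_j,\boldsymbol\varepsilon)|,\qquad
c(\mathbf x,\mathbf w)=\frac{\langle\Pi\mathbf x,\Pi\mathbf w\rangle}{\|\Pi\mathbf x\|\,\|\Pi\mathbf w\|},
$$
with $0/0=0$. It is observable because $\Pi\mathbf y=\Pi\boldsymbol\varepsilon$.

Let $B(t)$ be the probability that a $\mathrm{Beta}\{1/2,(d-1)/2\}$ variable exceeds $t^2$. For Gaussian covariates,
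$$
\hat p=1-\{1-B(R)\}^N
$$
is exactly uniform; see also [6]. Theorem 1 of [9] is a large-$p$ approximation of this Gaussian calibration. We work with $\hat p$ itself, so that any error is due to $F$ alone.

Fix $\gamma\in(0,1)$ and define $t_\gamma$ by $\{1-B(t_\gamma)\}^N=1-\gamma$. The *size* of the test is $\Pr(\hat p<\gamma)=\Pr(R>t_\gamma)$. For fixed $\mathbf w\in\mathbb R^n$, put
$$
L_t(\mathbf w)=\frac{2\Pr\{c(\mathbf x,\mathbf w)>t\}}{B(t)},\qquad
\bar L_t=\frac{L_t(\boldsymbol\varepsilon)+L_t(-\boldsymbol\varepsilon)}2 .
$$

**Proposition 1.** *For every $F$, $n$ and $p$, the size is at most $\gamma$. Moreover, for a constant $C_\gamma$ depending only on $\gamma$,*
$$
\left|\Pr(\hat p\ge\gamma\mid\boldsymbol\varepsilon)-(1-\gamma)^{\bar L_{t_\gamma}}\right|\le C_\gamma/N .
$$

Given the noise, the inactive covariates thus behave like $N\bar L_{t_\gamma}$ Gaussian ones. The problem is to determine this effective number. All limits below are taken in the following regime.

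**(A)** $n,p\to\infty$, $s\le p/2$, and either $s$ is bounded or $s\ln p=o(n)$.

### 2.2. Null distribution of the test statistic with finite variance

In this section and the next, $\mathrm EX=0$ and $\mathrm EX^2=1$. For $0\le t<1$, the density of $tX+\sqrt{1-t^2}\,Z$ relative to $\mathcal N(0,1)$ is $\ell_t(w)=\mathrm E\,k_t(X,w)$, where
$$
k_t(x,w)=\frac1{\sqrt{1-t^2}}\exp\left\{\frac{2txw-t^2x^2-t^2w^2}{2(1-t^2)}\right\}.
$$
Define
$$
\Lambda_t(\mathbf w)=\prod_{i=1}^n\ell_t(w_i),\qquad h(t)=1-\mathrm E\sqrt{\ell_t(Z)},\qquad \tau=\sqrt{1-p^{-2/n}} .
$$
Here $h(t)$ is the squared Hellinger distance between $tX+\sqrt{1-t^2}\,Z$ and $Z$. The number $\tau$ is essentially Zhang's bound on spurious correlation [19].

The first theorem identifies the effective number of covariates through a likelihood ratio.

**Theorem 1.** *Assume (A), $\ln p=o(n)$, and*
$$
\sqrt{\ln p}\,\bigl(\|\mathbf x\|^2/n-1\bigr)\to0\quad\text{in probability}.\tag{1}
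$$
*With $\bar\Lambda=\{\Lambda_\tau(\boldsymbol\varepsilon)+\Lambda_\tau(-\boldsymbol\varepsilon)\}/2$, we have*
$$
\mathrm E\left|\Pr(\hat p\ge\gamma\mid\boldsymbol\varepsilon)-(1-\gamma)^{\bar\Lambda}\right|\to0 .
$$

Condition (1) is automatic when $\mathrm EX^4<\infty$ and $\ln p=o(n)$. The next theorem has no restriction on the growth of $p$.

**Theorem 2.** *Assume (A) and $\mathrm EX^4<\infty$. The size tends to $\gamma$ if and only if $nh(\tau)\to0$. It tends to $0$ if and only if $nh(\tau)\to\infty$.*

**Remark 1.** Given that a covariate has spurious correlation $\tau$ with the noise, the noise resembles a sample from $\tau X+\sqrt{1-\tau^2}\,Z$. Theorem 2 says that the test is exact precisely when such a sample cannot be distinguished from a Gaussian one.

**Remark 2.** If $F$ is not Gaussian, then $h$ is nondecreasing and positive on $(0,1)$. The size therefore tends to zero when $\ln p\asymp n$. Among laws with four moments, the uniformity in $n$ of the limit theorem in [9] characterizes the Gaussian law.

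### 2.3. Null distribution of the test statistic at the critical dimension

Let $H_j$ be the monic Hermite polynomials, and put $\kappa_j=\mathrm EH_j(X)$ when $\mathrm E|X|^j<\infty$. Let $m$ be the least $j\ge3$ for which $\kappa_j$ exists and is nonzero. Then $\kappa_m=\mathrm EX^m-\mathrm EZ^m$ is also the $m$th cumulant. We assume one of the following.

**(T1)** The index $m$ exists and $\mathrm E|X|^{2m}<\infty$.

**(T2)** $\Pr(|X|>x)$ is regularly varying with index $-\alpha$, where $\alpha>2$.

Every non-Gaussian law with all moments finite satisfies (T1), because the Gaussian law is determined by its moments. Put
$$
\theta_n^2=\frac{\kappa_m^2}{m!}\,\frac{(2\ln p)^m}{n^{m-1}},\qquad
\lambda_n=n\Pr\left(X^2>\frac{n\ln n}{\ln p}\right),
$$
with $\theta_n\ge0$. Terms involving $m$ are read as zero if $m$ does not exist.

**Theorem 3.** *Assume (A) and either (T1) or (T2).*

*(i) If $\theta_n\to\theta<\infty$ and $\lambda_n\to\lambda<\infty$, the size tends to $1-\mathrm E(1-\gamma)^W$, where*
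$$
W=e^{-\lambda-\theta^2/2}\times\begin{cases}e^{\theta Z},& m\text{ even},\\ \cosh(\theta Z),& m\text{ odd},\end{cases}
$$
*and $W=e^{-\lambda}$ if $m$ does not exist.*

*(ii) If $\theta_n+\lambda_n\to\infty$, the size tends to $0$.*

*In particular, the size tends to $\gamma$ if and only if $\theta_n+\lambda_n\to0$.*

**Remark 3.** The two parameters describe different mechanisms. A nonzero cumulant makes the effective number of covariates fluctuate with the $m$th sample moment of the noise. A heavy tail removes a deterministic fraction $1-e^{-\lambda}$ of the covariates. These are the columns with an entry too large for any Gaussian noise value to match.

### 2.4. Null distribution of the test statistic with infinite variance

Now let $\Pr(|X|>x)$ be regularly varying with index $-\alpha$, where $0<\alpha<2$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. It is classical [5, 13] that
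$$
\frac{\|\mathbf x\|_\infty^2}{\|\mathbf x\|^2}\rightsquigarrow\Xi=\frac{\Gamma_1^{-2/\alpha}}{\sum_{i\ge1}\Gamma_i^{-2/\alpha}}.\tag{2}
$$

**Theorem 4.** *Suppose that $0<\alpha<2$, $s$ is bounded, $n,p\to\infty$, and $\ln p/\ln n\to\zeta\in[0,\infty]$. Then the size tends to*
$$
1-(1-\gamma)^{\Pr(\zeta\Xi<1)} .
$$
*This limit equals $\gamma$ if and only if $\zeta\le1$.*

## 3. Examples

Table 1 lists consequences of Theorems 3 and 4.

**Table 1.** Necessary and sufficient conditions for asymptotically exact size, with $s$ bounded.

| Covariate law | Condition |
|---|---|
| Nonzero skewness and $\mathrm EX^6<\infty$ | $\ln p=o(n^{2/3})$ |
| Random signs, uniform, Laplace, Student with $\nu\ge8$ | $\ln p=o(n^{3/4})$ |
| $0,\pm\sqrt3$ with probabilities $2/3,1/6,1/6$ | $\ln p=o(n^{5/6})$ |
| Student with $2<\nu<8$ | $\ln p=o(n^{1-2/\nu}\ln n)$ |
| Student with $0<\nu<2$ | $\limsup \ln p/\ln n\le1$ |

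**Example 1.** A genotype is $\mathrm{Binomial}(2,f)$. For fixed $f\ne1/2$ in $(0,1)$, we have $m=3$ and
$$
\theta_n^2=\frac{2(1-2f)^2}{3f(1-f)}\,\frac{(\ln p)^3}{n^2}.
$$
For $f=1/2$, the threshold moves to $n^{3/4}$.

**Example 2.** The robustness study in [9] uses Student covariates with five degrees of freedom. With Gaussian noise, these give an exact test if and only if $\ln p=o(n^{3/5}\ln n)$.

**Example 3.** The variable $\Xi$ is the largest atom of a Poisson–Dirichlet$(a,0)$ sequence with $a=\alpha/2$. Its atoms have intensity $\pi^{-1}\sin(\pi a)\,u^{-a-1}(1-u)^{a-1}$ on $(0,1)$ [16], and at most one exceeds $1/2$. Hence
$$
\Pr(\zeta\Xi<1)=1-\frac{\sin\pi a}{\pi a}(\zeta-1)^a,\qquad 1\le\zeta\le2 .
$$
For Cauchy covariates and $p=n^2$, this equals $1-2/\pi$. A nominal 5% test then has limiting size about 1.85%.

## 4. Discussion

With Gaussian noise and iid covariates, the test of [9] is valid in every dimension. It is also asymptotically exact over a wide range, whose end we have located.

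The noise assumption matters. It gives each nondegenerate partial correlation its Beta law regardless of $F$, leaving only the dependence through $\boldsymbol\varepsilon$. Our results do not cover the Student noise also used in the simulations of [9], or the dependent covariates allowed in [7]. We have taken $\mathcal M$ to be non-random, which includes the first step of the sequential procedure. The boundary case $\alpha=2$ is not treated.

## Appendix. Proofs

Write $b=\sqrt{2\ln n}$ and $\omega=\sqrt{1-t^2}$. Let $\mathbf g\sim\mathcal N(0,I_n)$ be independent of $\mathbf x$. Let $\mathbf u=\Pi\mathbf x/\|\Pi\mathbf x\|$, with $\mathbf u=0$ if $\Pi\mathbf x=0$. The letter $C$ denotes a constant that may change from line to line. We use Potter's bounds and Karamata's theorem as in [3], and the fact that $\Pr(\|\boldsymbol\varepsilon\|_\infty\le b)\to1$.

### A.1. Proof of Proposition 1 and two lemmas

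Given $\mathbf x$ with $\Pi\mathbf x\neq0$, the variable $c(\mathbf x,\boldsymbol\varepsilon)$ is a coordinate of a uniform unit vector in $\mathbb R^d$. Hence $\mathrm EL_t(\boldsymbol\varepsilon)=\Pr(\Pi\mathbf x\ne0)\le1$.

Given $\boldsymbol\varepsilon$, the $N$ correlations are iid. With $t=t_\gamma$, it follows that
$$
\Pr(\hat p\ge\gamma\mid\boldsymbol\varepsilon)=\{1-B(t)\bar L_t\}^N .
$$
Jensen's inequality gives the first assertion. The second follows from $0\le e^{-Nv}-(1-v)^N\le1/N$ on $[0,1]$ and $NB(t)=-\ln(1-\gamma)+O(1/N)$. ∎

**Lemma 1.** *(a) If $dt^2\to\infty$, then $B(t)/2\sim(1-t^2)^{(d-1)/2}/(t\sqrt{2\pi d})$.*

*(b) Under (A), $t=t_\gamma$ satisfies $nt^2\to\infty$ and $\ln(1-t^2)\sim\ln(1-\tau^2)$. If also $\ln p=o(n)$, then $nt^2\sim2\ln p$, $(s+1)t^2\to0$ and $\sqrt n\,(t-\tau)\to0$.*

*Proof.* The coordinate has density $C_d(1-v^2)^{(d-3)/2}$ with $C_d\sim\sqrt{d/(2\pi)}$. Integration by parts gives (a), with a remainder of relative size at most $1/\{(d-1)t^2\}$.

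For (b), $B(t)\asymp1/p$ forces $dt^2\to\infty$. By (a),
$$
-(d-1)\ln(1-t^2)=2\ln p-\ln(dt^2)+O(1).
$$
Thus $dt^2=O(\ln p)$, and the right side is $2\ln p+O(\ln\ln p)$. Compare this with $-n\ln(1-\tau^2)=2\ln p$, using $d\sim n$.

When $\ln p=o(n)$, we have $(s+2)\ln p=o(n)$. The comparison then gives $n(t^2-\tau^2)=O(\ln\ln p)$. Divide by $\sqrt n\,(t+\tau)\asymp\sqrt{\ln p}$. ∎

**Lemma 2.** *Let $s=o(n)$. Then $L_t(\boldsymbol\varepsilon)\to0$ in probability in each of the following cases.*

*(a) $F$ is non-Gaussian with mean $0$ and variance $1$, and $t\to t_0\in(0,1]$.*

*(b) $\sqrt n\,t\,\|\mathbf u\|_\infty/b\to\infty$ in probability.*

*Proof.* Put $\mathbf U_0=\Pi\boldsymbol\varepsilon/\|\Pi\boldsymbol\varepsilon\|$ and $\mathbf U_1=T\mathbf u+\sqrt{1-T^2}\,\mathbf v$. Here $T$ is an independent sphere coordinate conditioned to exceed $t$. The vector $\mathbf v$ is the normalized projection of $\mathbf g$ on $\operatorname{range}(\Pi)\cap\mathbf u^\perp$. Conditioning on $\mathbf x$ shows that
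$$
\mathrm E\{L_t(\boldsymbol\varepsilon);\,\mathbf U_0\in A\}=\Pr(\mathbf U_1\in A,\ \mathbf u\ne0).
$$
It therefore suffices to find sets $A_n$ with $\Pr(\mathbf U_0\in A_n)\to1$ and $\Pr(\mathbf U_1\in A_n)\to0$.

In case (a), Lemma 1(a) gives $T\to t_0$ in probability. Since $\mathrm E\|P\mathbf x\|^2=s+1$, the vectors $\sqrt n\,\mathbf U_0$ and $\sqrt n\,\mathbf U_1$ are within Euclidean distance $o_P(\sqrt n)$ of $\boldsymbol\varepsilon$ and $t_0\mathbf x+(1-t_0^2)^{1/2}\mathbf g$, respectively.

The empirical characteristic functions of their coordinates therefore converge to the characteristic functions of $Z$ and $t_0X+(1-t_0^2)^{1/2}Z$. These differ at some frequency, which defines $A_n$.

In case (b), $\sqrt n\,\|\mathbf U_0\|_\infty$ and $\sqrt n\,\|\mathbf v\|_\infty$ are at most $2b$ with probability tending to one. Indeed, a projected standard Gaussian vector has coordinates of variance at most one, and here its norm is $\sqrt n\{1+o_P(1)\}$. Take $A_n=\{\mathbf w:\sqrt n\,\|\mathbf w\|_\infty\le2b\}$. ∎

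### A.2. Proof of Theorem 1

The next lemma is the main step. It combines a change of measure with the Berry–Esseen theorem, as in [1] and in the analysis of information densities in [17]. Here we apply this device to the conditional law of a covariate given the noise. Only a lower bound is needed, because the mean of $L_t$ is already known.

**Lemma 3.** *Let $\mathrm EX=0$ and $\mathrm EX^2=1$. Suppose that $t\to0$, $z=\sqrt n\,t\to\infty$, $(s+1)t^2\to0$, and $z(\|\mathbf x\|^2/n-1)\to0$ in probability. Then*
$$
\mathrm E|L_t(\boldsymbol\varepsilon)-\Lambda_t(\boldsymbol\varepsilon)|\to0 .
$$

*Proof. Step 1: change of measure.* Put $\mathbf w=t\mathbf x+\omega\mathbf g$ and
$$
V=\sum_{i=1}^nv_i,\qquad v_i=\frac{2tx_iw_i-t^2x_i^2-t^2w_i^2}{2\omega^2}=\frac{w_i^2-g_i^2}2 .
$$
Relative to the law of $(\mathbf x,\boldsymbol\varepsilon)$, the pair $(\mathbf x,\mathbf w)$ has density $\omega^{-n}e^V$. Relative to the law of $\boldsymbol\varepsilon$, the vector $\mathbf w$ has density $\Lambda_t>0$.

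Lemma 1(a) gives $B(t)/2\sim\omega^n/(\sqrt{2\pi}\,z)$. By Bayes' formula,
$$
Q:=\frac{L_t(\mathbf w)}{\Lambda_t(\mathbf w)}=\{1+o(1)\}\sqrt{2\pi}\,z\,\mathrm E\left[e^{-V}\mathbf 1\{c(\mathbf x,\mathbf w)>t\}\mid\mathbf w\right].\tag{3}
$$
Since $\mathrm EQ=\mathrm EL_t(\boldsymbol\varepsilon)\le1$,
$$
\mathrm E|L_t(\boldsymbol\varepsilon)-\Lambda_t(\boldsymbol\varepsilon)|=\mathrm E|Q-1|\le2\,\mathrm E(1-Q)_+ .
$$
It suffices to prove that $Q\ge e^{-\eta}-o_P(1)$ for every $\eta>0$.

*Step 2: removing the normalization and the projection.* Let $D=t\langle P\mathbf x,P\mathbf w\rangle/\omega^2$. By the arithmetic–geometric mean inequality,
$$
2\omega^2(V-D)=2t\langle\Pi\mathbf x,\Pi\mathbf w\rangle-t^2\|\mathbf x\|^2-t^2\|\mathbf w\|^2
\le2t\bigl\{\langle\Pi\mathbf x,\Pi\mathbf w\rangle-t\|\Pi\mathbf x\|\|\Pi\mathbf w\|\bigr\}.
$$
Thus $V>D$ implies $c(\mathbf x,\mathbf w)>t$, and
$$
\mathbf 1\{c(\mathbf x,\mathbf w)>t\}\ge\mathbf 1(V>\eta)-\mathbf 1(V>0,\ D>\eta).\tag{4}
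$$

We show that the last term is negligible. Since $D=t^2\|P\mathbf x\|^2/\omega^2+t\langle P\mathbf x,\mathbf g\rangle/\omega$ and $\mathrm E\|P\mathbf x\|^2=s+1$, we have $\mathrm E|D|\to0$. The event $\mathcal E=\{\|\Pi\mathbf x\|^2\ge n/2\}$ satisfies
$$
\Pr(\mathcal E^c)\le\Pr(\|\mathbf x\|^2<3n/4)+4(s+1)/n=o(1/z).
$$
The first term on the right is exponentially small because the $x_i^2$ are nonnegative.

On $\mathcal E$, put $\xi=\langle\mathbf g,\mathbf u\rangle$ and condition on $\mathbf x$ and $\mathbf g-\xi\mathbf u$. This fixes $D$ and leaves $\xi$ standard normal. Moreover,
$$
V=\text{constant}+t\omega\|\Pi\mathbf x\|\,\xi-t^2\xi^2/2 .
$$
For large $n$, the derivative in $\xi$ is at least $z/2$ on $\{\xi\le\sqrt n\}$. The conditional law of $V$ restricted to this event therefore has density at most $1/z$. Consequently,
$$
\mathrm E\{e^{-V};\,V>0,\ D>\eta\}\le\frac{\Pr(D>\eta)}z+\Pr(\mathcal E^c)+\Pr(Z>\sqrt n)=o(1/z).\tag{5}
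$$

*Step 3: conditional normal approximation.* Let $K=t^{-1/2}$. Let $\mathcal H_i$ be generated by $w_i$ and $x_i\mathbf 1(|x_i|>K)$, and let $\mathcal H$ be generated by all the $\mathcal H_i$. Given $\mathcal H$, the $v_i$ are independent. Also $v_i-ta_i$ is $\mathcal H_i$-measurable, where
$$
a_i=\omega^{-2}(x_iw_i-tx_i^2/2)\,\mathbf 1(|x_i|\le K).
$$
We have $|a_i|\le C|x_i|(1+|g_i|)\mathbf 1(|x_i|\le K)$, and hence $\mathrm E|a_i|^3\le CK$.

Keep $(x_1,g_1)$ fixed as $t\to0$. Eventually $|x_1|\le K$. The conditional law of $x_1$ given $\mathcal H_1$ is then $F$ restricted to $[-K,K]$, reweighted by
$$
\exp\{(txw_1-t^2x^2/2)/\omega^2\}.
$$
This weight tends to one uniformly on $[-K,K]$, and $w_1\to g_1$. Since $t^2x^4\le tx^2$ on this interval, $\operatorname{var}(a_1\mid\mathcal H_1)\to g_1^2$ almost surely.

The convergence also holds in $L^1$. Indeed, these variances are dominated by $C\,\mathrm E\{x_1^2(1+|g_1|)^2\mid\mathcal H_1\}$, a uniformly integrable family.

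Let $\mu$ and $\varsigma^2$ be the conditional mean and variance of $V$ given $\mathcal H$. The law of large numbers for the $g_i^2$ now gives $\varsigma/z\to1$ in probability. The Berry–Esseen theorem for independent summands yields
$$
\sup_y\left|\Pr(V\le y\mid\mathcal H)-\Phi\left(\frac{y-\mu}\varsigma\right)\right|=O_P\left(\frac{nt^3K}{z^3}\right)=o_P(1/z).\tag{6}
$$

Unconditionally,
$$
\frac Vz=\frac{\omega\langle\mathbf x,\mathbf g\rangle}{\sqrt n}+\frac z2\left(\frac{\|\mathbf x\|^2}n-1\right)-\frac z2\left(\frac{\|\mathbf g\|^2}n-1\right)\rightsquigarrow\mathcal N(0,1).
$$
By (6), $\mathrm Ee^{\mathrm iyV/z}=e^{-y^2/2}\,\mathrm Ee^{\mathrm iy\mu/z}+o(1)$ for every $y$. Hence $\mu/z\to0$ in probability.

The function $y\mapsto e^{-y}\mathbf 1(y>\eta)$ has total variation at most two. Therefore (6) gives
$$
z\,\mathrm E\{e^{-V}\mathbf 1(V>\eta)\mid\mathcal H\}
=\frac z\varsigma\int_\eta^\infty e^{-y}\varphi\left(\frac{y-\mu}\varsigma\right)dy+o_P(1)
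=\frac{e^{-\eta}}{\sqrt{2\pi}}+o_P(1).
$$
Truncate the nonnegative left side at its limit and take the conditional expectation given $\mathbf w$. Together with (3)–(5), this gives $Q\ge e^{-\eta}-o_P(1)$. ∎

To prove Theorem 1, take $t=t_\gamma$. By Lemma 1(b) and (1), Lemma 3 applies.

It remains to replace $t$ by $\tau$. The Kullback–Leibler divergence between $\mathcal N\{t\mathbf x,(1-t^2)I\}$ and $\mathcal N\{\tau\mathbf x,(1-\tau^2)I\}$ has expectation at most $Cn(t-\tau)^2$, which tends to zero. Pinsker's inequality and convexity give $\mathrm E|\Lambda_t(\boldsymbol\varepsilon)-\Lambda_\tau(\boldsymbol\varepsilon)|\to0$.

Since $-\boldsymbol\varepsilon$ has the law of $\boldsymbol\varepsilon$, we obtain $\mathrm E|\bar L_t-\bar\Lambda|\to0$. Proposition 1 completes the proof. ∎

### A.3. Proof of Theorem 2

The Gaussian case is immediate, so let $F$ be non-Gaussian. Characteristic functions show that $h(t)>0$ for $t>0$.

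For $t'<t$, multiply an observation by $t'/t$ and add independent Gaussian noise of variance $1-(t'/t)^2$. This preserves $\mathcal N(0,1)$ and sends the law with density $\ell_t$ to the law with density $\ell_{t'}$. Hence $h$ is nondecreasing.

Passing to subsequences, assume that $\tau\to\tau_0\in[0,1]$ and $nh(\tau)\to H\in[0,\infty]$. If $\tau_0>0$, then $H=\infty$, and the size tends to zero by Lemmas 1(b) and 2(a) and Proposition 1.

Now let $\tau_0=0$, so that Theorem 1 applies. Write $\Lambda=\Lambda_\tau(\boldsymbol\varepsilon)$. Then
$$
\mathrm E\Lambda=1,\qquad \mathrm E\sqrt\Lambda=\{1-h(\tau)\}^n\to e^{-H}.
$$
If $H=0$, then $\Lambda\to1$ in probability and the size tends to $\gamma$. If $H=\infty$, then $\Lambda\to0$ in probability and the size tends to zero.

If $H<\infty$, then $\mathrm E\bar\Lambda^{1/2}$ is bounded away from zero while $\mathrm E\bar\Lambda=1$. Thus $\bar\Lambda$ cannot tend to zero in probability along any subsequence, and the size stays bounded away from zero.

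It remains to show that if the size tends to $\gamma$ along a subsequence, then $H=0$. Strict convexity of $v\mapsto(1-\gamma)^v$ and $\mathrm E\bar\Lambda=1$ force $\bar\Lambda\to1$ in probability, hence in $L^1$.

Let $G_\pm$ be the laws of $\pm(\tau X+\sqrt{1-\tau^2}\,Z)$. We have shown that the mixture $(G_+^{\otimes n}+G_-^{\otimes n})/2$ approaches $\mathcal N(0,I_n)$ in total variation.

Put $k=\lfloor n/2\rfloor$. Choose $A\subset\mathbb R^k$ attaining the total variation distance $\delta$ between $G_+^{\otimes k}$ and $G_-^{\otimes k}$. Apply $\mathbf 1_A$ to two disjoint blocks of $k$ coordinates. The resulting indicators have covariance $\delta^2/4$ under the mixture and zero under $\mathcal N(0,I_n)$. Hence $\delta\to0$.

The distance between $G_+^{\otimes n}$ and $G_-^{\otimes n}$ is at most $3\delta$, so both approach $\mathcal N(0,I_n)$. Therefore $\mathrm E|\Lambda-1|\to0$ and $H=0$. ∎

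### A.4. Proof of Theorem 3

Moment expansions of Gaussian-smoothed laws appear in [4]. Truncation at $b$ is standard in sparse detection [11]; see [14] for polynomial tails. We need the following combination.

**Lemma 4.** *Assume (T1) or (T2). Let $t\to0$ with $n\kappa_m^2t^{2m}/m!\to\theta^2<\infty$, $\theta\ge0$, and $n\Pr(t|X|>b)\to\lambda<\infty$. Put $e_m=\operatorname{sign}(\kappa_m)H_m/\sqrt{m!}$. Then*
$$
\ln\Lambda_t(\boldsymbol\varepsilon)=-\lambda-\frac{\theta^2}2+\frac\theta{\sqrt n}\sum_{i=1}^ne_m(\varepsilon_i)+o_P(1).
$$

*Proof.* Let $q=\Pr(|X|>1/t)$. Under (T1), $nq=o(nt^{2m})\to0$ and $\lambda=0$. Under (T2), Potter's bounds give
$$
t\le n^{-1/\alpha+o(1)},\qquad nq\le n^{o(1)}.\tag{7}
$$
Choose $r=m+1$ under (T1), and $\max(2,\alpha/2)<r<\alpha$ under (T2). In both cases $\mathrm E|X|^r<\infty$ and $nt^{2r}\to0$.

Split $\ell_t=\ell^{(1)}+\ell^{(2)}$ according to whether $|X|\le1/t$ or $|X|>1/t$.

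*The first part.* Mehler's formula states that $k_t(x,w)=\sum_jt^jH_j(x)H_j(w)/j!$. For $|x|\le1/t$ and $t\le1/2$, put $\varrho=1/\max(2,|x|)$, so that $\varrho\ge t$. Then
$$
\sum_{j\ge r}\frac{t^{2j}H_j(x)^2}{j!}\le(t/\varrho)^{2r}\,k_{\varrho^2}(x,x)\le C\{t\max(2,|x|)\}^{2r}.
$$
By Minkowski's inequality, the terms with $j\ge r$ contribute $O(t^r)$ to $\ell^{(1)}(Z)$ in $L^2$. For $1\le j<r$, we also have
$$
t^j\,\mathrm E\{|H_j(X)|;\,|X|>1/t\}=O(t^r).
$$
Thus
$$
\ell^{(1)}=1-q+\sum_{3\le j<r}\frac{t^j\kappa_j}{j!}H_j+O_{L^2}(t^r)=1-q+\frac\theta{\sqrt n}e_m+f_1,
$$
where $\mathrm Ef_1(Z)=0$ and $n\,\mathrm Ef_1(Z)^2\to0$. The last equality also holds when $m\ge r$ or $m$ does not exist, since then $\theta=0$.

*The second part.* Under (T1), $\sum_i\ell^{(2)}(\varepsilon_i)$ has mean $nq\to0$. In that case put $f_2=0$ and $f_3=\ell^{(2)}$.

Under (T2), define
$$
\Psi_n(a)=n\,\mathrm E\{\ell^{(2)}(Z);\,|Z|>ab\}=n\Pr(|X|>1/t,\ |tX+\omega Z|>ab).
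$$
For every $\eta>0$, (7) gives $nq\Pr(|Z|>\eta b)\to0$. Regular variation therefore implies $\Psi_n(a)\to a^{-\alpha}\lambda$ for each $a>0$.

For $0<\delta<1$, put $f_2(w)=\ell^{(2)}(w)\mathbf 1\{|w|\le(1-\delta)b\}$ and $f_3=\ell^{(2)}-f_2$. Since $k_t(x,w)\le\omega^{-1}e^{w^2/2}$,
$$
n\,\mathrm Ef_2(Z)^2\le Cnq^2n^{(1-\delta)^2}\to0 .
$$
Let $\delta\to0$ slowly enough that this still holds and $\Psi_n(1-\delta)\to\lambda$. Then $n\,\mathrm Ef_2(Z)=nq-\lambda+o(1)$. Also,
$$
\mathrm E\Bigl\{\sum_if_3(\varepsilon_i);\ \|\boldsymbol\varepsilon\|_\infty\le b\Bigr\}\le\Psi_n(1-\delta)-\Psi_n(1)\to0 .
$$

*Conclusion.* In both cases, put $f=f_1+f_2-\mathrm Ef_2(Z)$. Then
$$
\Delta_i:=\ell_t(\varepsilon_i)-1=-\frac{\lambda+o(1)}n+\frac\theta{\sqrt n}e_m(\varepsilon_i)+f(\varepsilon_i)+f_3(\varepsilon_i).
$$
Here $f(Z)$ is centered with variance $o(1/n)$, $f_3\ge0$, and $\sum_if_3(\varepsilon_i)=o_P(1)$. It follows that
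$$
\sum_i\Delta_i=-\lambda+\frac\theta{\sqrt n}\sum_ie_m(\varepsilon_i)+o_P(1),\qquad
\sum_i\Delta_i^2=\theta^2+o_P(1),\qquad \max_i|\Delta_i|=o_P(1).
$$
Expanding $\sum_i\ln(1+\Delta_i)$ proves the lemma. ∎

To prove Theorem 3, we first check that Theorem 1 applies under (T2) whenever $\lambda_n$ is bounded. Potter's bounds then give $\ln p\le n^{1-2/\alpha+o(1)}$, so (1) holds if $\alpha>4$.

If $2<\alpha\le4$, the Marcinkiewicz–Zygmund law gives $\|\mathbf x\|^2/n-1=o_P(n^{2/r-1})$ for $2<r<\alpha$. For $r$ close to $\alpha$, the exponent $2/r-1/2-1/\alpha$ is negative, and (1) follows. Under (T1), Theorem 1 applies whenever $\ln p=o(n)$.

In part (i), $\ln p=o(n)$ and $\tau^2\sim2\ln p/n$. Lemma 4 applies with $t=\tau$ and the stated $\theta$ and $\lambda$. Since $e_m(-w)=(-1)^me_m(w)$, the central limit theorem gives $\bar\Lambda\rightsquigarrow W$. Theorem 1 proves (i).

For part (ii), pass to subsequences. If $\tau$ has a positive limit, use Lemma 2(a). So assume $\tau\to0$.

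Suppose that (T2) holds and $\lambda_n\to\infty$, and put $t=t_\gamma\sim\tau$. Regular variation gives $t\|\mathbf x\|_\infty/b\to\infty$ in probability. Moreover, $t\|P\mathbf x\|=o_P(1)$ and $\|\Pi\mathbf x\|^2/n\to1$ in probability. Lemma 2(b) shows that the size tends to zero.

In the remaining cases, $\theta_n\to\infty$, and either (T1) holds or (T2) holds with $\lambda_n$ bounded. Fix $M>0$ and define $t'$ by $n\kappa_m^2t'^{2m}/m!=M^2$. Eventually $t'\le\tau$, and Lemma 4 applies to $t'$ along a further subsequence of any subsequence. Monotonicity of $h$ and uniform integrability give
$$
\limsup\mathrm E\sqrt{\Lambda_\tau(\boldsymbol\varepsilon)}\le\limsup\mathrm E\sqrt{\Lambda_{t'}(\boldsymbol\varepsilon)}\le e^{-M^2/8}.
$$
As $M$ is arbitrary, $\bar\Lambda\to0$ in probability, and Theorem 1 proves (ii).

The final assertion follows from strict convexity: $\mathrm EW\le1$, and $W=1$ almost surely only if $\theta=\lambda=0$. ∎

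### A.5. Proof of Theorem 4

Given $\Gamma_2,\Gamma_3,\ldots$, the variable $\Gamma_1$ is uniform on $(0,\Gamma_2)$. The ratio $\Xi$ is strictly decreasing in $\Gamma_1$ and tends to one as $\Gamma_1\to0$. Hence $\Xi\in(0,1)$ has no atoms and has essential supremum one. This gives the last assertion.

By Proposition 1, it remains to show that $L_t(\boldsymbol\varepsilon)\to\Pr(\zeta\Xi<1)$ in probability, where $t=t_\gamma$. Put $z=\sqrt n\,t$.

*Step 1: sparse approximation.* Fix $0<\eta<1/2$, and put $\delta=\eta^2/4$ and $k=\lceil n^\delta\rceil$. Let $S$ index the $k$ largest $|x_i|$, with ties broken at random. Then $S$ is a uniformly distributed $k$-subset. Let $\mathbf e$ be the unit vector obtained by restricting $\mathbf x$ to $S$ and normalizing. If $\mathbf x=0$, take any unit vector supported on $S$.

With probability tending to one, fewer than $k$ entries exceed $y_n=n^{(1-\delta/2)/\alpha}$ in absolute value. Karamata's theorem gives
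$$
\mathrm E\sum_ix_i^2\mathbf 1(|x_i|\le y_n)=n^{2/\alpha-\delta(2-\alpha)/(2\alpha)+o(1)},
$$
whereas $\|\mathbf x\|^2\ge n^{2/\alpha-o_P(1)}$. In addition,
$$
\mathrm E\|P\mathbf e\|^2\le\mathrm E\sum_{i\in S}P_{ii}=k(s+1)/n .
$$
Hence there is $a>0$ such that $\|\mathbf u-\mathbf e\|\le n^{-a}$ with probability tending to one. By (2), both $\|\mathbf e\|_\infty^2$ and $\|\mathbf u\|_\infty^2$ converge in law to $\Xi$.

If $\zeta=\infty$, then $z/b\to\infty$ by Lemma 1(b), and Lemma 2(b) finishes the proof. Assume from now on that $\zeta<\infty$, so that $z^2/b^2\to\zeta$.

Condition on $\mathbf x$ and $S$ with $\|\mathbf u-\mathbf e\|\le n^{-a}$. Outside an event of probability smaller than every negative power of $n$,
$$
\bigl|\|\Pi\boldsymbol\varepsilon\|/\sqrt n-1\bigr|\le n^{-1/3},\qquad
|\langle\mathbf u-\mathbf e,\boldsymbol\varepsilon\rangle|\le n^{-a/2}.
$$
Since $z^2=O(\ln n)$, the events $\{c(\mathbf x,\boldsymbol\varepsilon)>t\}$ and $\{\langle\mathbf e,\boldsymbol\varepsilon\rangle>z\}$ have a symmetric difference of probability $o\{\bar\Phi(z)\}$, where $\bar\Phi=1-\Phi$. In particular, $B(t)/2\sim\bar\Phi(z)$.

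Define
$$
L^{(v)}(\mathbf w)=\Pr\Bigl\{\langle\mathbf e,\mathbf w\rangle>z,\ \max_{i\in S}|w_i|\le vb\Bigr\}\Big/\bar\Phi(z).
$$
The exceptional columns contribute $o(1)$ to the means of both $L_t(\boldsymbol\varepsilon)$ and $L^{(\infty)}(\boldsymbol\varepsilon)$. Therefore $\mathrm E|L_t(\boldsymbol\varepsilon)-L^{(\infty)}(\boldsymbol\varepsilon)|\to0$. Since $\|\boldsymbol\varepsilon\|_\infty\le b$ with probability tending to one,
$$
L_t(\boldsymbol\varepsilon)=L^{(1)}(\boldsymbol\varepsilon)+o_P(1).\tag{8}
$$

*Step 2: first moment.* Given $(\mathbf e,S)$ and $\langle\mathbf e,\boldsymbol\varepsilon\rangle>z$, we can write $\boldsymbol\varepsilon=\{z+o_P(1)\}\mathbf e+\mathbf g'$. The coordinates of $\mathbf g'$ are centered Gaussian with variance at most one. Thus $\max_{i\in S}|g_i'|\le\eta b$ except with probability $2kn^{-\eta^2}\to0$. For $v\in\{1-\eta,1\}$, it follows that
$$
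\Pr(\sqrt{\zeta\Xi}\le v-\eta)-o(1)\le\mathrm EL^{(v)}(\boldsymbol\varepsilon)\le\Pr(\sqrt{\zeta\Xi}\le v+\eta)+o(1).\tag{9}
$$

*Step 3: second moment.* Take independent copies $(\mathbf e,S)$ and $(\mathbf e',S')$. Let $A$ and $A'$ be the corresponding events for $\boldsymbol\varepsilon$ in the definition of $L^{(1-\eta)}$. Given the two copies, these events are independent if $I=S\cap S'$ is empty.

If $|I|=j\ge1$, Chernoff's bound gives, on $A'$,
$$
\Pr(\langle\mathbf e,\boldsymbol\varepsilon\rangle>z\mid\boldsymbol\varepsilon_{S'})
\le\exp\left\{-\frac{z^2}2+z\langle\mathbf e_I,\boldsymbol\varepsilon_I\rangle-\frac{z^2\|\mathbf e_I\|^2}2\right\}
\le e^{-z^2/2}\,n^{(1-\eta)^2j}.
$$
Also $e^{-z^2/2}\le Cz\bar\Phi(z)$ and $\Pr(|I|=j)\le(k^2/n)^j$. Therefore
$$
\operatorname{var}L^{(1-\eta)}(\boldsymbol\varepsilon)\le Cz\sum_{j\ge1}\bigl\{k^2n^{(1-\eta)^2-1}\bigr\}^j\to0 .
$$

Finally, $L^{(1)}\ge L^{(1-\eta)}$. By (9), the limiting mean difference can be made arbitrarily small by taking $\eta$ small. Both means are then arbitrarily close to $\Pr(\zeta\Xi<1)$. The variance bound and (8) complete the proof. ∎

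## References

[1] R.R. Bahadur, R. Ranga Rao, On deviations of the sample mean, Ann. Math. Statist. 31 (1960) 1015–1027.

[2] G. Ben Arous, V. Gayrard, A. Kuptsov, A new REM conjecture, arXiv:math/0612373.

[3] N.H. Bingham, C.M. Goldie, J.L. Teugels, Regular Variation, Cambridge University Press, 1987.

[4] H.-B. Chen, J. Niles-Weed, Asymptotics of smoothed Wasserstein distances, Potential Anal. 56 (2022) 571–595.

[5] D.A. Darling, The influence of the maximum term in the addition of independent random variables, Trans. Amer. Math. Soc. 73 (1952) 95–107.

[6] L. Davies, L. Dümbgen, Covariate selection based on a model-free approach to linear regression with exact probabilities, arXiv:2202.01553.

[7] J. Fan, Q.-M. Shao, W.-X. Zhou, Are discoveries spurious? Distributions of maximum spurious correlations and their applications, Ann. Statist. 46 (2018) 989–1017.

[8] N. Gantert, S.S. Kim, K. Ramanan, Cramér's theorem is atypical, in: Advances in the Mathematical Sciences, Springer, 2016.

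[9] S. Gong, K. Zhang, Y. Liu, Efficient test-based variable selection for high-dimensional linear models, J. Multivariate Anal. 166 (2018) 17–31.

[10] A. Hero, B. Rajaratnam, Large-scale correlation screening, J. Amer. Statist. Assoc. 106 (2011) 1540–1552.

[11] Yu.I. Ingster, Some problems of hypothesis testing leading to infinitely divisible distributions, Math. Methods Statist. 6 (1997) 47–69.

[12] B. Klartag, S. Sodin, Variations on the Berry–Esseen theorem, arXiv:1002.3970.

[13] R. LePage, M. Woodroofe, J. Zinn, Convergence to a stable distribution via order statistics, Ann. Probab. 9 (1981) 624–632.

[14] X. Li, W. Fithian, Optimality of the max test for detecting sparse signals with Gaussian or heavier tail, arXiv:2006.12489.

[15] Y.-T. Liao, K. Ramanan, Geometric sharp large deviations for random projections of $\ell_p^n$ spheres and balls, Electron. J. Probab. 29 (2024).

[16] J. Pitman, M. Yor, The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator, Ann. Probab. 25 (1997) 855–900.

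[17] Y. Polyanskiy, H.V. Poor, S. Verdú, Channel coding rate in the finite blocklength regime, IEEE Trans. Inform. Theory 56 (2010) 2307–2359.

[18] Q.-M. Shao, W.-X. Zhou, Necessary and sufficient conditions for the asymptotic distributions of coherence of ultra-high dimensional random matrices, Ann. Probab. 42 (2014) 623–648.

[19] K. Zhang, Spherical cap packing asymptotics and rank-extreme detection, IEEE Trans. Inform. Theory 63 (2017) 4572–4584.
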